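# The Exact Convexity Threshold for Joint Chance Constraints on Norms of Independent Centered Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint chance constrained programs (JCCPs) with random coefficients are usually approximated conservatively or solved only to a Karush-Kuhn-Tucker (KKT) point. We study JCCPs that bound the squared Euclidean norms of $m$ independent centered Gaussian vectors. The vectors depend affinely on the decision, and the bounds are positive and concave. For every $m\ge2$, we show that all such programs have convex feasible sets if and only if the risk level is at most an explicit constant $\alpha_J\approx0.2013$, whatever the dimensions and covariances. The same threshold holds for the worst case over jointly Gaussian laws with the given marginals. For the worst case over all joint laws with these marginals, the exact threshold is $\alpha_A\approx0.1665$. Both results follow from a new Gaussian inequality: when the probability of leaving an ellipsoid is at most $0.207$, the variance of the scalar normal variable that has the same risk is a convex function of the ellipsoid's matrix and squared radius.

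## 1 Introduction

We are interested in the joint chance constrained program (JCCP)

$$
\text{(P)}\qquad
\begin{array}{ll}
\text{minimize} & h(x)\\
\text{subject to} & \Pr\{\|B_i(x)\xi_i\|^2\le z_i(x),\ i=1,\dots,m\}\ge1-\alpha,\\
& x\in X.
\end{array}
$$

Here $h$ and $X\subset\Re^d$ are convex, $0<\alpha<1$, and $\|\cdot\|$ is the Euclidean norm. The $\xi_i$ are centered Gaussian vectors, the matrices $B_i(x)$ are affine in $x$, and the bounds $z_i(x)$ are positive and concave. Each of the $m$ inequalities, which we call rows, keeps a zero-mean error inside an ellipsoid. Such requirements arise, for instance, in linear controller design (Schildbach et al. 2015).

Hong et al. (2011) developed a sequential convex approximation method that approaches the KKT points of a general JCCP. They observed that it finds a global optimum if the JCCP happens to be convex. Their main test problem is an instance of Problem (P), and they left its convexity undecided. In this paper we determine the risk levels at which this whole class of problems is convex.

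The classical convexity results do not answer this question. Kataoka (1963) treats a single linear Gaussian row, and Lubin et al. (2016) treat a two-sided one. The log-concavity theory of Prékopa (1973) needs rows that are jointly quasiconvex in $(x,\xi)$, which fails when $x$ multiplies $\xi$. Henrion and Strugarek (2008) proved convexity at small risk levels for independent linear Gaussian rows. They composed a scalar distribution function with a suitable transform of the decision, and we follow that strategy. For a row of rank greater than one, however, the required transform is not explicit. Nonlinear or dependent rows have been studied by van Ackooij and Malick (2019), Laguel et al. (2022), and Zhang and Lisser (2026), with thresholds that depend on the dimension or on other problem data.

For a single Gaussian quadratic form, Bock et al. (1987), Bakirov (1995), and Roosta-Khorasani and Székely (2015) proved Schur convexity of the far tail. Cordero-Erausquin et al. (2004) proved log-concavity of the Gaussian measure of a symmetric convex set under logarithmic changes of the coordinate scales. Neither property gives convexity in $x$. Even convexity of every individual chance constraint would not suffice, because a joint constraint allows risk to move between rows. One needs an inequality that compares different risk levels.

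We prove such an inequality. For a standard normal vector $\zeta$, define the *equivalent variance* $V(B,z)$ by

$$
\Pr\{\|B\zeta\|^2>z\}=\Pr\{V(B,z)\,\zeta_1^2>1\}.
$$

Theorem 1 states that the set where this probability is at most $0.207$ is convex, and that $V$ is jointly convex in $(B,z)$ on it. Measuring a set by a half-space or strip of equal probability is an idea of Ehrhard (1983) and Latała and Oleszkiewicz (1999). Their inequalities concern Minkowski sums and dilations, whereas ours concerns averages of the defining matrices.

The inequality reduces Problem (P) to a problem about $m$ scalar normal variables, which we solve exactly. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $r_*\approx1.6152$ solve

$$
r^2+\frac{2r\phi(r)}{2\Phi(r)-1}=3.\tag{1}
$$

Put

$$
\alpha_J=1-(2\Phi(r_*)-1)^2\approx0.2013,\qquad \alpha_A=4\big(1-\Phi(\sqrt3)\big)\approx0.1665 .
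$$

Theorem 2 shows that, for each $m\ge2$, all instances of Problem (P) with independent $\xi_i$ are convex if and only if $\alpha\le\alpha_J$. This range contains the customary levels $0.01$, $0.05$ and $0.1$, and in it every KKT point is globally optimal.

Hong et al. (2011) also asked how to proceed when the full joint distribution is unavailable. Suppose that only the law of each $\xi_i$ is known, and that the constraint must hold in the worst case. The exact threshold is again $\alpha_J$ if the joint law is Gaussian, and it is $\alpha_A$ if the joint law is arbitrary. The last model is the Boole approximation (see Nemirovski and Shapiro 2006) with the risk allocation optimized together with the decision.

The results have limits. We treat only centered vectors. Section 4.2 shows that no positive universal threshold exists under a general prescribed dependence between rows, or when the radii, rather than their squares, are affine. We do not claim that the range $0.207$ in Theorem 1 is optimal.

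Section 2 reformulates the problem and solves its scalar version. Section 3 proves the Gaussian inequality, and Section 4 derives the thresholds. Section 5 returns to the test problem of Hong et al. (2011), and Section 6 concludes. Two calculations are deferred to the appendix.

## 2 An Equivalent-Variance Formulation

### 2.1 Models of Dependence

**Assumption 1.** *The set $X$ is convex. For each $i$, the vector $\xi_i$ is centered Gaussian, possibly degenerate, $B_i$ is an affine matrix-valued function, and $z_i$ is positive and concave on $X$.*

Let $T_i(x)=\Pr\{\|B_i(x)\xi_i\|^2>z_i(x)\}$. We consider the two constraints

$$
\text{(J)}\quad\prod_{i=1}^m(1-T_i(x))\ge1-\alpha,\qquad\qquad
\text{(A)}\quad\sum_{i=1}^mT_i(x)\le\alpha .
$$

Constraint (J) is the constraint of Problem (P) when the $\xi_i$ are independent.

**Lemma 1.** *Suppose that Assumption 1 holds, and fix the law of each $\xi_i$. The constraint of Problem (P) holds for every jointly Gaussian law with these marginals if and only if (J) holds. It holds for every joint law with these marginals if and only if (A) holds.*

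*Proof.* The Gaussian correlation inequality (Royen 2014) states that a centered Gaussian measure $\gamma$ satisfies $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for closed convex sets $K,L$ symmetric about the origin. Hence independence is the worst Gaussian case.

For arbitrary laws, (A) suffices by Boole's inequality. Conversely, place arcs of lengths $T_1(x),\dots,T_m(x)$ consecutively on a circle of unit length, and draw a uniform point. Draw $\xi_i$ conditionally on violating row $i$ if the point lies in arc $i$, and conditionally on satisfying it otherwise. The marginals are correct, and the violation probability is $\min\{1,\sum_iT_i(x)\}$. □

### 2.2 The Scalar Problem

Let $\alpha_0=0.207$, and define

$$
T(B,z)=\Pr\{\|B\zeta\|^2>z\},\qquad\tau(v)=\Pr\{v\zeta_1^2>1\},\qquad V=\tau^{-1}\circ T .
$$

After a square root of the covariance of $\xi_i$ is absorbed into $B_i$, both constraints take the form

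$$
\big(V(B_i(x),z_i(x))\big)_{i=1}^m\in K(c):=\Big\{v\in\Re^m_+:\sum_i\psi(v_i)\le c\Big\}.\tag{2}
$$

For (J), $\psi=-\log(1-\tau)$ and $c=-\log(1-\alpha)$. For (A), $\psi=\tau$ and $c=\alpha$.

With $r=v^{-1/2}$, we have $\tau'(v)=r^3\phi(r)$ and

$$
\Lambda:=\frac{\tau''(v)}{\tau'(v)^2}=\frac{r^2-3}{2r\phi(r)} .\tag{3}
$$

Let $\lambda=\psi''/(\psi')^2$, regarded as a function of $u=\psi(v)$. This ratio underlies the convexity index of Debreu and Koopmans (1982). For (A), $\lambda=\Lambda$. For (J),

$$
\lambda=1+(1-\tau)\Lambda=\frac{r^2+k(r)-3}{k(r)},\qquad k(r)=\frac{2r\phi(r)}{2\Phi(r)-1}\in(0,1).
$$

The derivative of $r^2+k(r)$ is $r(2-k)+k(1-k)/r>0$, so Equation (1) has a unique root.

In each model, therefore, there is a number $u_*$ such that $\lambda>0$ for $u<u_*$ and $\lambda<0$ for $u>u_*$. The condition $c\le2u_*$ means $\alpha\le\alpha_J$ for (J) and $\alpha\le\alpha_A$ for (A). Both levels are below $\alpha_0$. The next lemma is proved in Appendix A.

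**Lemma 2.** *In both models, on the range $0<\tau\le\alpha_0$, the function $\lambda(u)$ is convex and $u\lambda(u)$ is decreasing.*

**Lemma 3.** *If $0<c\le2u_*$, then $K(c)$ is convex. If $c>2u_*$, there are two points of $(0,\infty)^2$ at which $\psi(v_1)+\psi(v_2)<c$, while this sum exceeds $c$ at their midpoint.*

*Proof.* Let $c\le2u_*$. Define $N(v)$ by $\sum_i\psi(v_i/N(v))=c$, with $N(0)=0$. This function is positively homogeneous, continuous on $\Re_+^m$, and smooth in its interior, and $K(c)=\{N\le1\}$. It is convex if the Hessian of $\sum_i\psi(v_i)$ is nonnegative on the tangent spaces of $\{N=1\}$. We must therefore show that

$$
\sum_i\lambda(u_i)p_i^2\ge0\quad\text{whenever}\quad u_i>0,\quad\sum_iu_i=c,\quad\sum_ip_i=0 .
$$

This is clear if $m=1$ or if all $u_i\le u_*$. Otherwise, say $u_1>u_*$, so that $U=\sum_{i\ge2}u_i\le2u_*-u_1<u_*$. Lemma 2 gives

$$
\sum_{i\ge2}\frac1{\lambda(u_i)}\le\sum_{i\ge2}\frac{u_i}{U\lambda(U)}=\frac1{\lambda(U)},
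\qquad
\lambda(U)\ge\lambda(2u_*-u_1)\ge-\lambda(u_1).
$$

By the Cauchy-Schwarz inequality, $\sum_{i\ge2}\lambda(u_i)p_i^2\ge\lambda(U)p_1^2\ge-\lambda(u_1)p_1^2$, as required.

If $c>2u_*$, choose $v$ with $\psi(v)=c/2$. Then $\psi''(v)<0$, so $\psi(v+\delta)+\psi(v-\delta)<c$ for some small $\delta>0$. Increase $v$ slightly, and take the points $(v+\delta,v-\delta)$ and $(v-\delta,v+\delta)$. □

## 3 Convexity of the Equivalent Variance

The probability $T(B,z)$ depends on $B$ only through its singular values $\sigma_1,\dots,\sigma_n$. Until the proof of Theorem 1, we assume that they are all positive. Set

$$
b_j=\sigma_j^2,\quad w_j=2b_j\quad(j\ge1),\qquad b_0=-z,\quad w_0=0,\qquad Z=\sum_{j=1}^nb_j\zeta_j^2 .
$$

Then $T=\Pr\{Z>z\}$ is a function of $b=(b_0,\dots,b_n)$. It is invariant under the linear maps $(\sigma,z)\mapsto(a\sigma,a^2z)$. At the point under study we may thus assume that

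$$
w_1=\max_jw_j=1 .
$$

### 3.1 Derivatives of the Tail Probability

Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of $Z$. Denote the densities of $Z$, $Z+tE_1$ and $Z+sE_1+tE_2$ by $f$, $f_t$ and $f_{st}$. They satisfy

$$
f=f_t+tf_t',\qquad f_t=f_{tt}+tf_{tt}' .\tag{4}
$$

Define

$$
g(t)=f_t(z),\qquad g_j=g(w_j)>0,\qquad\mu_j=b_jg_j .
$$

We write $g[s,t]=(g(s)-g(t))/(s-t)$, with $g[t,t]=g'(t)$. Expressing derivatives of $T$ through added exponential variables is a known device; see, for example, Abbe et al. (2013) and Roosta-Khorasani and Székely (2015).

**Lemma 4.** *The function $T$ is smooth. For $0\le i,j\le n$ and $t\ge0$,*

$$
\frac{\partial T}{\partial b_j}=g_j,\qquad
\frac{\partial^2T}{\partial b_i\partial b_j}=g[w_i,w_j]+2g'(w_i)1_{\{i=j\ge1\}},\tag{5}
$$

$$
\sum_{j=0}^n\mu_j=0,\qquad f_{tt}(z)=g(t)+tg'(t)=-\sum_{j=0}^nb_j\,g[w_j,t].\tag{6}
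$$

*Proof.* Let $M(\theta)=e^{-z\theta}\prod_{j\ge1}(1-w_j\theta)^{-1/2}$, and let $\mathcal C$ be the contour $\theta=|y|+\mathrm iy$, $y\in\Re$. Laplace inversion and Jordan's lemma give

$$
g(t)=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{M(\theta)}{1-t\theta}\,d\theta,\qquad
f_{tt}(z)=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{M(\theta)}{(1-t\theta)^2}\,d\theta .
$$

Likewise, $T=1+(2\pi\mathrm i)^{-1}\int M(\theta)\theta^{-1}d\theta$, with $\mathcal C$ indented to the left of the origin.

On $\mathcal C$, we have $|1-t\theta|\ge1/\sqrt2$ for all real $t$, and $e^{-z\theta}$ decays exponentially. We may therefore differentiate under the integrals. Since $\partial M/\partial b_j=\theta M/(1-w_j\theta)$, we obtain $\partial T/\partial b_j=g_j$ and, for fixed $t$, $\partial g(t)/\partial b_j=g[w_j,t]$. This proves Equation (5). Differentiating in $t$ gives $g+tg'=f_{tt}(z)$.

Finally, $M'=M\sum_{j=0}^nb_j/(1-w_j\theta)$. The derivatives of $M(\theta)$ and of $\theta M(\theta)/(1-t\theta)$ integrate to zero along $\mathcal C$, which gives the remaining two identities. □

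### 3.2 Density Comparisons

Let $f_{[k]}$ be the density of $Z+E_1+\dots+E_k$, and put $U_k(x)=e^xf_{[k]}(x)$. Then $U_1'=e^xf$ and $U_{k+1}'=U_k$.

**Lemma 5.** *Each $U_k$, $k\ge1$, is log-concave. For $0<t\le1$, the ratios $f_t/f_1$ and $f_{tt}/f_{11}$ are nonincreasing on $(0,\infty)$.*

*Proof.* Up to a constant factor,

$$
U_k(x)=\int_{\{\sum_{j\ge1}b_jy_j^2\le x\}}\Big(x-\sum_{j\ge1}b_jy_j^2\Big)^{k-1}\exp\Big(-\frac12\sum_{j\ge1}(1-w_j)y_j^2\Big)\,dy .
$$

Since $w_j\le1$, the integrand, extended by zero, is log-concave in $(x,y)$. Marginals of log-concave functions are log-concave (Prékopa 1973), which proves the first claim.

Let $a=1/t-1\ge0$. Integration by parts yields

$$
\frac{tf_t(x)}{f_1(x)}=\frac1{U_1(x)}\int_0^xU_1'(x-s)e^{-as}\,ds
=1-a\int_0^\infty\frac{U_1(x-s)}{U_1(x)}e^{-as}\,ds .
$$

By log-concavity, $U_1(x-s)/U_1(x)$ is nondecreasing in $x$. Hence $f_t/f_1$ is nonincreasing.

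Adding $tE_1$ to $Z$ amounts to adding two normal coordinates with $w_j=t$. The same conclusion therefore applies with $Z+tE_1$ or $Z+E_1$ in place of $Z$. It follows that both factors of $f_{tt}/f_{11}=(f_{tt}/f_{t1})(f_{1t}/f_{11})$ are nonincreasing. □

The next lemma is the only step of Section 3 that uses the value of $\alpha_0$. Its proof is in Appendix B.

**Lemma 6.** *If $T\le\alpha_0$, then $f_1(z)\le2f_{11}(z)$.*

By Equation (4) and Lemmas 5 and 6, at the point $z$ we have

$$
\frac{f_t}{f_{tt}}=1+t\frac{f_{tt}'}{f_{tt}}\le1+t\Big(\frac{f_1}{f_{11}}-1\Big)\le1+t .
$$

Equation (6) then gives

$$
\eta(t):=\frac{tg'(t)}{g(t)}\ge-\frac t{1+t}\qquad\text{for }0<t\le1,\text{ provided }T\le\alpha_0 .\tag{7}
$$

### 3.3 A Curvature Bound

For $p,q\in\Re^{n+1}$, define

$$
H(p,q)=\sum_{i,j=0}^n\frac{\partial^2T}{\partial b_i\partial b_j}\,b_ip_i\,b_jq_j,\qquad
\langle p,q\rangle=\sum_{j=1}^n\mu_jp_jq_j,\qquad|p|^2=\langle p,p\rangle .
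$$

Scalars are identified with constant vectors, and products of vectors are taken coordinatewise. The form $\langle\cdot,\cdot\rangle$ omits coordinate $0$. It is an inner product on

$$
\mathcal Y=\{y\in\Re^{n+1}:y_0=0,\ \langle y,1\rangle=0\}.
$$

We also put

$$
D=z-\mathrm EZ=-\sum_{j=0}^nb_j,\qquad S=\langle w,1\rangle>0 .
$$

Equation (5), together with Equation (6) at $t=w_i$, shows that $H(p,q)=\sum_{i=0}^nb_iq_i(Lp)_i$, where

$$
(Lp)_i=\sum_{j=0}^nb_jg[w_i,w_j]p_j+w_ig'(w_i)p_i
=-g_ip_i+\sum_{j=0}^nb_jg[w_i,w_j](p_j-p_i).\tag{8}
$$

Taking $p=1$ and $p=w$ gives

$$
H(1,q)=-\sum_{j=0}^n\mu_jq_j,\qquad H(w,q)=-\langle w,q\rangle+D\sum_{j=0}^n\mu_jq_j .\tag{9}
$$

On $\mathcal Y$, the form $H$ can be diagonalized explicitly. Choose an orthonormal basis $e^1,\dots,e^{n-1}$ of $\mathcal Y$ that diagonalizes the form $\langle y,y/w\rangle$, and write its eigenvalues as $1/t_k$. Since $w_j\le1$, we have $0<t_k\le1$.

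**Lemma 7.** *For all $y\in\mathcal Y$, $H(e^k,y)=\eta(t_k)\langle e^k,y\rangle$.*

*Proof.* Write $e=e^k$ and $t=t_k$. The eigenvector equation says that $(1/w_j-1/t)e_j$ has the same value for all $j\ge1$.

If this value is zero, then $e$ is supported on $\{j:w_j=t\}$, and $\langle e,1\rangle=0$ gives $\sum_jb_je_j=0$. The first expression in Equation (8) becomes $(Le)_i=\eta(t)g_ie_i$, which proves the claim.

Otherwise $t$ differs from every $w_j$. After rescaling,

$$
e_j=\frac{w_j}{w_j-t}=1+\frac t{w_j-t},\qquad j=0,\dots,n .
$$

Since $\sum_{j=0}^n\mu_je_j=\sum_{j=0}^n\mu_j=0$, we have $\sum_{j=0}^n\mu_j/(w_j-t)=0$. Equation (6) then gives

$$
\sum_{j=0}^n\frac{b_j}{w_j-t}=1+\eta(t).
$$

Moreover, $e_j-e_i=-(e_i-1)(w_j-w_i)/(w_j-t)$. The second expression in Equation (8) thus becomes

$$
(Le)_i=-g_ie_i-(e_i-1)\sum_{j=0}^n\frac{b_j(g_j-g_i)}{w_j-t}
=\eta(t)g_ie_i-(1+\eta(t))g_i .
$$

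The last term contributes nothing to $H(e,y)$, because $\sum_i\mu_iy_i=0$. □

**Lemma 8.** *Let dots denote derivatives along any straight line in the variables $(\sigma,z)$. At a point with $w_1=\max_jw_j=1$ and $T\le\alpha_0$,*

$$
\ddot T\ge\frac{D-1}S\,\dot T^2 .
$$

*Proof.* Write the line as $\sigma_j(1+sp_j/2)$, $j\ge1$, and $z(1+sp_0)$. At $s=0$,

$$
\dot T=\sum_{j=0}^n\mu_jp_j=\langle p-p_0,1\rangle,\qquad\ddot T=H(p,p)+\tfrac12|p|^2 .
$$

Put $\kappa=\dot T/S$. Then $p=p_0+\kappa w+y$ with $y\in\mathcal Y$. By Equation (9),

$$
H(p,p)=H(y,y)-2\kappa\langle w,p_0+y\rangle+\kappa^2(DS-|w|^2).
$$

Consequently,

$$
\ddot T=H(y,y)+\tfrac12|p_0+y-\kappa w|^2+\kappa^2(DS-|w|^2).\tag{10}
$$

Let $q=\sum_k\frac{t_k}{1+t_k}\langle y,e^k\rangle e^k\in\mathcal Y$. Lemma 7 and Equation (7) give

$$
H(y,y)\ge-\sum_k\frac{t_k}{1+t_k}\langle y,e^k\rangle^2=\langle q,(1+1/w)q\rangle-2\langle q,y\rangle .
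$$

The inequality $\frac12|a|^2\ge2\langle q,a\rangle-2|q|^2$ and the identity $\langle q,1\rangle=0$ give

$$
\tfrac12|p_0+y-\kappa w|^2\ge2\langle q,y\rangle+2\kappa\langle q,1-w\rangle-2|q|^2 .
$$

The sum of these two lower bounds is

$$
\sum_{j=1}^n\mu_j\Big(\frac1{w_j}-1\Big)(q_j+\kappa w_j)^2-\kappa^2\langle w,1-w\rangle\ \ge\ -\kappa^2(S-|w|^2).
$$

Substituting in Equation (10), we obtain $\ddot T\ge\kappa^2S(D-1)$, which is the claim. □

### 3.4 Comparison with a Single Normal Variable

We now show that, at a fixed risk level, the coefficient in Lemma 8 is smallest for a matrix of rank one.

**Lemma 9.** *Define $r>0$ by $T=2(1-\Phi(r))$. Then*

$$
\frac{D-1}S\ge\frac{r^2-3}{2r\phi(r)} .
$$

*Proof.* Weighting a $\chi^2_1$ variable by its own value gives a $\chi_3^2$ variable. Hence

$$
\mathrm E[(\zeta_j^2-1)1_{\{Z>z\}}]=\Pr\{Z+w_jE_1>z\}-T=w_jg_j,
$$

where the last equality follows by integrating Equation (4). Therefore

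$$
S=\mathrm E[(Z-\mathrm EZ)1_{\{Z>z\}}]=T\,(z-\mathrm EZ)+\mathrm E[Z-z]^+ .\tag{11}
$$

For $j\ge1$, let

$$
\rho_j=\frac1{w_j}\Big(\frac1{g_0}-\frac1{g_j}\Big)=-\frac1{g_0}\,\frac{f_{w_j}'(z)}{f_{w_j}(z)} .
$$

Lemma 5 shows that $\rho_j\ge\rho_1$. Since $\sum_{j\ge1}\mu_j=zg_0$, we also have

$$
D=\sum_{j\ge1}\mu_jw_j\rho_j,\qquad S=\sum_{j\ge1}\mu_jw_j .
$$

Thus $D/S$ is a weighted average of $\rho_1,\dots,\rho_n$.

Suppose that $n\ge2$. Multiply $b_2,\dots,b_n$ by $s\in(0,1]$, keep $b_1=1/2$, and adjust $z$ so that $T$ stays fixed. Evaluate all quantities at the current value of $s$. Equation (5) gives $s\,dz/ds=\sum_{j\ge2}\mu_j/g_0$. Using this and differentiating Equation (11), we find

$$
s\frac{dD}{ds}=\sum_{j\ge2}\mu_jw_j\rho_j,\qquad s\frac{dS}{ds}=\sum_{j\ge2}\mu_jw_j>0 .
$$

The ratio of these derivatives is the same weighted average with its smallest term $\rho_1$ removed, so it is at least $D/S$. Hence both $D/S$ and $S$ are nondecreasing in $s$, and so is $D/S-1/S$.

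As $s\searrow0$, we reach the case $n=1$ by continuity. There $Z=\zeta_1^2/2$, $D=(r^2-1)/2$ and $S=r\phi(r)$, so the claim holds with equality. □

**Theorem 1.** *For matrices $B$ of any fixed size, the set*

$$
\mathcal D=\{(B,z):z>0,\ T(B,z)\le0.207\}
$$

*is convex, and $V$ is convex on $\mathcal D$.*

*Proof.* First regard $V$ as a function of $(\sigma,z)$ with all $\sigma_j>0$. Along any line, $T=\tau(V)$ gives

$$
\ddot T=\tau'(V)\ddot V+\Lambda\dot T^2,
$$

with $\Lambda$ as in Equation (3). By Lemmas 8 and 9, the Hessian of $V$ is positive semidefinite wherever $T\le\alpha_0$.

Let $Q(\sigma)$ be the $(1-\alpha_0)$-quantile of $Z$. It is smooth for positive $\sigma$ and continuous on $\Re^n_+$. The function $V(\sigma,Q(\sigma))$ is constant and $\partial V/\partial z<0$. Differentiating twice shows that $Q$ is convex. The set $\{z\ge Q(\sigma)\}$ is therefore convex, and $V$ is convex on it. By continuity, both statements extend to $\sigma\in\Re^n_+$, $z>0$.

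Extend $V$ by $+\infty$ outside this set. The extension is convex in $(\sigma,z)$, and it is symmetric and nondecreasing in $\sigma$. We use two standard facts (Marshall et al. 2011). First, the singular values of a convex combination of matrices are weakly majorized by the same combination of their ordered singular values. Second, symmetric nondecreasing convex functions preserve weak majorization. Together they show that the extension is convex in $(B,z)$, which proves both claims. □

**Remark 1.** The scale $V$ cannot be improved. For $1\times1$ matrices, $V(s,s)=s$. Hence any increasing function of $T$ that is convex on $\mathcal D$ is an increasing convex function of $V$.

## 4 Convexity of the JCCP

### 4.1 The Exact Thresholds

**Theorem 2.** *Fix $m\ge2$ and $\alpha\in(0,1)$.*

*(a) The set of $x\in X$ satisfying (J) is convex for every instance satisfying Assumption 1 if and only if $\alpha\le\alpha_J$.*

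*(b) The set of $x\in X$ satisfying (A) is convex for every such instance if and only if $\alpha\le\alpha_A$.*

*Above each threshold there is a nonconvex instance with $z_1=\dots=z_m\equiv1$.*

*Proof.* Suppose that $\alpha$ is at most the relevant threshold. Let $x,x'$ be feasible, and let $\bar x=sx+(1-s)x'$ with $0\le s\le1$. Write $V_i(x)=V(B_i(x),z_i(x))$.

At $x$ and $x'$, every row has risk at most $\alpha<\alpha_0$. The function $V$ is nonincreasing in $z$, and $z_i$ is concave. Theorem 1 therefore gives

$$
V_i(\bar x)\le sV_i(x)+(1-s)V_i(x'),\qquad i=1,\dots,m .
$$

By Lemma 3, $K(c)$ is convex. Decreasing the coordinates of a point of $K(c)$ within $\Re^m_+$ keeps it in $K(c)$. By Equation (2), $\bar x$ is feasible.

Now suppose that $\alpha$ exceeds the threshold. Let $X\subset(0,\infty)^2$ be the segment joining the two points of Lemma 3. Take $z_i\equiv1$, standard normal $\xi_i\in\Re^{k+1}$, $B_i=0$ for $i>2$, and

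$$
B_i(x)=\operatorname{diag}\Big(\sqrt\varepsilon\,x_i,\ \frac{1-\varepsilon x_i/2}{\sqrt k}\,I_k\Big),\qquad i=1,2 .
$$

By the law of large numbers,

$$
\lim_{k\to\infty}T_i(x)=\Pr\{x_i\zeta_1^2>1-\varepsilon x_i/4\},
$$

and this tends to $\tau(x_i)$ as $\varepsilon\searrow0$. The inequalities in Lemma 3 are strict. For small $\varepsilon$ and then large $k$, both endpoints of $X$ are thus feasible and its midpoint is not. □

**Corollary 1.** *Suppose that Assumption 1 holds, the $\xi_i$ are independent, $h$ is convex, and $\alpha\le\alpha_J$. Let $p(x)$ be the joint violation probability. Every KKT point of Problem (P) at which $h$ and $p$ are differentiable is a global minimizer.*

*Proof.* Let $\bar x$ be such a point, with multiplier $\nu\ge0$, and let $x$ be feasible. By Theorem 2, the segment from $\bar x$ to $x$ is feasible (if $m=1$, add a zero row). If $\nu>0$, then $p(\bar x)=\alpha$, and hence $\nabla p(\bar x)^T(x-\bar x)\le0$. In either case,

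$$
h(x)-h(\bar x)\ge\nabla h(\bar x)^T(x-\bar x)\ge-\nu\nabla p(\bar x)^T(x-\bar x)\ge0 .\qquad\square
$$

Hong et al. (2011, Theorems 4 and 5) show that the cluster points of their algorithm approach the KKT set of the JCCP as their parameter $\varepsilon$ decreases to zero. This requires their Assumptions 1 to 6 and a compact polyhedron $X$. When the hypotheses of Corollary 1 hold as well, those cluster points approach the set of global minimizers.

### 4.2 Two Counterexamples

The first example shows that the bounds cannot be replaced by squares of affine radii. Fix any $\alpha\in(0,1)$, and consider two independent rows $|a_i\zeta_i|\le R_i$ with decision $(a_1,R_1,a_2,R_2)$. Choose $a>0$ so that $\beta=\Pr\{a|\zeta_1|>1\}$ satisfies

$$
\beta<\alpha<1-(1-\beta)^2 .
$$

The points $(a,1,0,\varepsilon)$ and $(0,\varepsilon,a,1)$ both have risk $\beta$. The risk of their midpoint tends to $1-(1-\beta)^2$ as $\varepsilon\searrow0$. Hence the feasible set is not convex.

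The second example concerns prescribed dependence. Fix such a small $\varepsilon$, and replace the two rows by

$$
|a_i\zeta_i|+|1-R_i|\,\frac{\sqrt{\pi/2}}k\sum_{\ell=1}^k|\zeta_{i\ell}|\le1,\qquad i=1,2,
$$

where all the normal variables are independent. By the law of large numbers, the same three points show nonconvexity for large $k$. Each new inequality is the intersection of $2^k$ rank-one rows with bound $1$, one for each choice of signs. This instance satisfies Assumption 1, but its rows are correlated.

For any prescribed Gaussian correlation and $\alpha\le\alpha_J$, constraint (J) is nevertheless a convex conservative approximation, by Lemma 1 and Theorem 2. Its feasible set contains that of the Boole approximation under every allocation of risk.

## 5 A Norm Optimization Problem

The independent case in Section 5.1 of Hong et al. (2011) is

$$
\text{maximize}\ \sum_{j=1}^dx_j\quad\text{subject to}\quad
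\Pr\Big\{\sum_{j=1}^d\xi_{ij}^2x_j^2\le100,\ i=1,\dots,m\Big\}\ge1-\alpha,\quad x\ge0,
$$

where the $\xi_{ij}$ are independent standard normal variables. They identified the optimum by appealing to symmetry, which alone does not force a nonconvex problem to have a symmetric solution.

Take $B_i(x)=\operatorname{diag}(x)$. Theorem 2 shows that the problem is convex for all $d$ and $m$ when $\alpha\le\alpha_J$. Averaging a feasible point over all permutations of its coordinates then preserves both feasibility and the objective. Hence

$$
x_1^*=\dots=x_d^*=10\Big[F^{-1}_{\chi^2_d}\big((1-\alpha)^{1/m}\big)\Big]^{-1/2}
$$

is globally optimal, where $F_{\chi_d^2}$ is the chi-square distribution function. For $d=m=10$ and $\alpha=0.1$, this confirms their value $x_j^*\approx2.08$.

The convexity does not depend on the symmetry. Each independent row may have its own covariance matrix and its own bound, and arbitrary convex constraints may be added. Corollary 1 still certifies every KKT point as a global optimum.

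## 6 Conclusion and Future Research

We have shown that a centered Gaussian norm row with risk at most $0.207$ behaves like a scalar normal variable whose variance is convex in the row's matrix and squared radius. For two or more rows with affine matrices and positive concave bounds, this gives the exact universal convexity threshold. It is $\alpha_J\approx0.2013$ under independence or worst-case Gaussian correlation, and $\alpha_A\approx0.1665$ under worst-case dependence.

Two questions remain. We do not know the largest risk level up to which Theorem 1 holds. Section 4.2 also leaves open whether restricted forms of dependence, such as equicorrelated rows, admit a threshold that is free of the dimension.

## Appendix

Both proofs use the bound of Birnbaum (1942), which is the first inequality in

$$
\frac{1-\Phi(r)}{\phi(r)}\ge\frac2{r+\sqrt{r^2+4}}\ge\frac r{1+r^2},\qquad r>0.\tag{12}
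$$

### A Proof of Lemma 2

Put $y=r^2$ and $\phi=\phi(r)$. The condition $\tau\le\alpha_0$ implies $y>1$ and $\phi<1/4$. Regard $\Lambda$ as a function of $\tau$. Since $d\tau/dr=-2\phi$,

$$
\Lambda'=-\frac{y-2+3/y}{4\phi^2}\le-\frac1\phi,\qquad\Lambda\ge-\frac1\phi .
$$

The derivative of $(y-2+3/y)e^y$ is $(y-1)(1+3/y^2)e^y>0$, so $\Lambda''\ge0$. By Equation (12),

$$
\Lambda+\tau\Lambda'\le\frac{y-3}{2r\phi}-\frac{r(y-2+3/y)}{2(1+y)\phi}=-\frac3{r(1+y)\phi}\le-3,
$$

where we used $r\phi\le1/4$ and $r^3\phi\le1/2$. This proves the lemma for (A).

For (J), let $F=1-\tau>0.79$. Then $u=-\log F<0.24$, $d\tau/du=F$ and $\lambda=1+F\Lambda$. The bounds above give

$$
\frac{d^2\lambda}{du^2}=F(\Lambda-3F\Lambda'+F^2\Lambda'')\ge\frac{F(3F-1)}\phi>0 .
$$

Moreover, $uF-(1-u)\tau=u-\tau\ge0$ and $\Lambda'<0$. Hence

$$
\begin{aligned}
\frac{d(u\lambda)}{du}&=1+F(1-u)\Lambda+uF^2\Lambda'\\
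&\le1+F(1-u)(\Lambda+\tau\Lambda')\le1-3F(1-u)<0 .\qquad\square
\end{aligned}
$$

### B Proof of Lemma 6

By Lemma 5, the ratio $f_{11}/f_1=U_2/U_2'$ is continuous and nondecreasing. It tends to zero at the origin, because $U_2(x)\le xU_1(x)$. It exceeds $1$ somewhere, because the density $e^{-x}U_2(x)$ must decrease somewhere. Choose $z_0$ at which it equals $1/2$. It suffices to prove that $\Pr\{Z>z_0\}>0.207$.

Write $Z=\zeta_1^2/2+R$, and let $W=2(z_0-R)$. Conditioning on $R$ gives

$$
f_{[k+1]}(z_0)=\mathrm E\Big[2\sqrt W\phi(\sqrt W)\frac{W^k}{(2k+1)!!}\,1_{\{W>0\}}\Big],\qquad k\ge0 .
$$

Let $Y$ have the law of $W$ weighted by $2\sqrt W\phi(\sqrt W)1_{\{W>0\}}/f_1(z_0)$. Then

$$
M_k:=\frac{U_{k+1}(z_0)}{U_1(z_0)}=\frac{\mathrm EY^k}{(2k+1)!!},\qquad M_0=1,\quad M_1=\frac12 .
$$

Log-concavity of $U_{k+2}$ gives $M_k^2\ge M_{k-1}M_{k+1}$ for $k\ge1$.

We have $\mathrm EY=3/2$. Let $s=\operatorname{Var}Y$. Then $M_2/M_1=3/10+2s/15\le1/2$, so $0\le s\le3/2$. The densities of $E_1+\dots+E_k$, $k\ge1$, sum to one on $(0,\infty)$. Hence

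$$
\frac{\Pr\{Z\le z_0\}}{f_1(z_0)}=\sum_{k\ge0}M_k\le1+\frac{1/2}{7/10-2s/15}\le\frac{12}7\Big(1+\frac s9\Big).\tag{13}
$$

The last step bounds a convex function of $s$ by its chord on $[0,3/2]$.

For the upper tail, discard the event $\{W\le0\}$. Equation (12) and the inequality $\sqrt{Y^2+4Y}\le5Y/4+1$ give

$$
\frac{\Pr\{Z>z_0\}}{f_1(z_0)}\ge\mathrm E\,\frac{1-\Phi(\sqrt Y)}{\sqrt Y\phi(\sqrt Y)}\ge\mathrm E\,\frac8{9Y+4}=\frac{16}{35}\,\mathrm E\,\frac1{1+\beta\tilde Y},\tag{14}
$$

where $\tilde Y=Y-3/2$ and $\beta=18/35$.

From $M_3\le2M_2^2$ we obtain $\mathrm EY^3\le\frac{14}{15}(9/4+s)^2$. Therefore

$$
\mathrm E\tilde Y^3\le1.35-0.3s+\tfrac{14}{15}s^2\le1.35+1.1s,
$$

and so $s+\beta\,\mathrm E\tilde Y^3\le\beta^2(3+6s)$. Put $a=s/(\beta(3+6s))$. Since $\mathrm E(1-a\tilde Y)=1$, the Cauchy-Schwarz inequality gives

$$
\Big(\mathrm E\,\frac1{1+\beta\tilde Y}\Big)^{-1}\le\mathrm E[(1+\beta\tilde Y)(1-a\tilde Y)^2]
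=1-2a\beta s+a^2(s+\beta\,\mathrm E\tilde Y^3)\le1-\frac{s^2}{3+6s}.
$$

Combining this with Equations (13) and (14), we get

$$
\frac{\Pr\{Z\le z_0\}}{\Pr\{Z>z_0\}}\le\frac{15}4\Big(1+\frac s9-\frac{s^2}{3+6s}\Big)\le\frac{15}4\cdot\frac{51}{50}=3.825 .
$$

The last inequality is equivalent to $s^2-0.64s+0.18\ge0$, which holds because the discriminant is negative. Thus $\Pr\{Z>z_0\}\ge1/4.825>0.207$. □
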